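# Quasiseparable matrices without fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a field, the SSS and Bruhat formats store an $n\times n$ quasiseparable matrix of order $s$ in $O(ns)$ elements, and a Bruhat generator expresses it as a sum of $s$ matrices of order one. We ask what remains true when the entries are polynomials or integers and fractions are not allowed.

SSS generators carry over to every principal ideal domain with the same block size, and to $\mathsf K[x]$ without degree growth. Bruhat generators do not. Over every integral domain that is not a field, some matrices of order two need $\Omega(\log n)$ summands of order one.

For matrices of degree at most $d$ over $\mathsf K[x]$, with $\mathsf K$ any field and $2\le s\le n/2$, we show that the worst-case number of summands is $\Theta(s\log(2+\min(d,n/s)))$. Summands of degree $O(d)$ suffice. For integer entries bounded by $2^d$, with $d\ge1$, we prove the same lower bound on the number of summands, and the upper bound with $sd$ in place of $d$.

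**Keywords:** quasiseparable matrix, SSS, Bruhat generator, polynomial matrix, minimal basis

## 1 Introduction

Quasiseparable matrices were brought into computer algebra partly with polynomial matrices in mind [9]. Their exact formats have nevertheless been designed over a field. In that setting Pernet, Signargout and Villard [8] compare the SSS format [1, 3], the HSS format and the Bruhat format [7, 9]. The last is the most compact, with $4ns$ field elements against $7ns$ for SSS.

A Bruhat generator comes from Gaussian elimination, so for a polynomial or integer matrix it usually contains fractions. For a matrix of low rank such fractions can always be avoided by choosing another factorization. We ask whether this is also true of quasiseparable matrices, possibly at the price of a constant factor in the size of the generator.

**Definition 1.1.** For an $n\times n$ matrix $A$, let $H_k(A)=A_{k+1..n,\,1..k}$. The indices $k=1,\dots,n-1$ are called *cuts*. The matrix is *$s$-quasiseparable* if $H_k(A)$ and $H_k(A^T)$ have rank at most $s$ at every cut. Its *order* is the least such $s$.

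*Notation.* $\mathcal R$ is a commutative integral domain with fraction field $F$, and ranks are taken over $F$. We write PID for principal ideal domain, and $\mathsf K$ for an arbitrary field. The degree of a matrix is the largest degree of its entries. We write $\log$ for the binary logarithm. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 1.1 Rank revealing factorizations over a PID

Let $M$ be a matrix of rank $r$ over a PID $\mathcal R$. The vectors over $\mathcal R$ that lie in the $F$-span of its columns form a free direct summand of rank $r$. A basis matrix $E$ of this module gives a factorization $M=EX$ over $\mathcal R$, with $X$ of full row rank.

Over $\mathsf K[x]$ we always take for $E$ a *minimal basis*. We use two results of Forney [4], where $w(\alpha)$ is the degree of column $\alpha$ of $E$.

- **(F1)** The leading coefficient vectors of the columns of $E$ are linearly independent. Hence $\deg (Ev)=\max_\alpha\,(w(\alpha)+\deg v_\alpha)$ for every polynomial vector $v$.
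- **(F2)** Minimal bases of a subspace of $\mathsf K(x)^m$ and of its orthogonal space have the same sum of degrees.

No row of $X$ is zero. By (F1), the two factors of $M=EX$ and each of its $r$ rank-one terms therefore have degree at most $\deg M$.

### 1.2 Contributions

Section 2 defines *relaxed Bruhat generators*, in which the echelon condition is dropped. Their size is governed by a parameter called the *overlap*. Overlap $t$ gives a representation by $4nt+n$ ring elements and a decomposition into $t$ matrices of order at most one. Over a field one can take $t=s$. Our main result determines the worst case over $\mathsf K[x]$, up to a constant factor, in all three parameters.

**Theorem 1.2.** *Let $2\le s\le n/2$, $d\ge0$ and $\lambda=\log(2+\min(d,n/s))$.*

1. *Every $s$-quasiseparable $A\in\mathsf K[x]^{n\times n}$ of degree at most $d$ has a relaxed Bruhat generator over $\mathsf K[x]$ with overlap $O(s\lambda)$ and entries of degree $O(d)$.*
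2. *For some such $A$, every expression as a sum of $1$-quasiseparable polynomial matrices, of any degree, has $\Omega(s\lambda)$ terms.*

**Theorem 1.3.** *Let $2\le s\le n/2$, let $d\ge1$ be an integer, and let $\lambda$ be as above.*

1. *Every $s$-quasiseparable $A\in\mathbb Z^{n\times n}$ with entries of absolute value at most $2^d$ has a relaxed Bruhat generator over $\mathbb Z$ with overlap $O(s\log(2+\min(sd,n/s)))$.*
2. *For some such $A$, every expression as a sum of $1$-quasiseparable integer matrices has $\Omega(s\lambda)$ terms.*

The two integer bounds match when $d\ge\min(s,n/s)$, and also when $s$ is bounded. Theorem 1.3 does not bound the entries of the generator.

The SSS format suffers no such loss (Section 3). The storage comparison of [8] is thus reversed over these rings once $\min(d,n/s)$ is large. The lower bounds are proved in Section 4 and the upper bounds in Section 5.

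**Table 1.** Worst-case parameters for $2\le s\le n/2$.

| | Field | $\mathsf K[x]$, degree $\le d$ | $\mathbb Z$, entries $\le 2^d$ |
|---|---|---|---|
| SSS block size | $s$ | $s$ | $s$ |
| SSS entries | | degree $\le d$ | $d+O(\log^2 s)$ bits |
| Bruhat overlap, lower bound | $s$ | $\Omega(s\lambda)$ | $\Omega(s\lambda)$ |
| Bruhat overlap, upper bound | $s$ | $O(s\lambda)$ | $O(s\log(2+\min(sd,n/s)))$ |

Two upper bounds follow from existing constructions. The recursive rank revealing format of [7, 9] gives overlap $O(s\log(n/s))$, as recalled in Proposition 5.1. If $|\mathsf K|>d$, interpolating Bruhat generators from $d+1$ points gives overlap $(d+1)s$. Theorem 1.2 replaces this factor $d$ by $\log d$.

The closest work on the obstruction comes from persistent homology. Luo and Henselman-Petrusek [5], following Obayashi and Yoshiwaki [6], consider a finite chain of maps between finitely generated free modules over a PID. They show that it splits into interval modules exactly when all composite maps have free cokernel. For the transition matrices of Section 3, this identifies a case where the field construction goes through unchanged. It does not measure the cost of torsion when there is some. To our knowledge, that question has not been considered before.

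## 2 Presentation of the formats

The upper triangular part of $A$ is always treated as the lower part of $A^T$. We write $H_k$ for $H_k(A)$.

### 2.1 SSS generators

Cut $A$ into $s\times s$ blocks $A_{IJ}$, the last ones possibly smaller. An *$s$-SSS generator over $\mathcal R$* consists of the diagonal blocks, of matrices $P_I,R_I,Q_I$ over $\mathcal R$ of size at most $s\times s$ with
$$A_{IJ}=P_IR_{I-1}\cdots R_{J+1}Q_J\qquad(I>J),$$
and of similar matrices for $A^T$. Over a field it uses $7ns$ elements [8].

### 2.2 Bruhat generators

**Definition 2.1.** A *window* is an interval of cuts, and its *length* is the number of cuts in it. A *piece* with window $W$ is a strictly lower triangular matrix $M$ such that
$$M_{i+1,j}=y_iz_j\qquad(1\le j\le i<n),$$
where $y,z\in F^{n-1}$ vanish outside $W$. It is a piece *over $\mathcal R$* if $y,z\in\mathcal R^{n-1}$. The *overlap* of a family of pieces is the largest number of their windows containing a common cut.

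A *relaxed Bruhat generator over $\mathcal R$* with overlap $t$ consists of the diagonal of $A$ and two families of pieces over $\mathcal R$. Each family has overlap at most $t$, and their sums are the strictly lower parts of $A$ and $A^T$ respectively.

Such a generator has at most $4nt+n$ entries. It is applied to a vector $v$ in $O(nt)$ ring operations, by forming the partial sums of the $z_jv_j$ for each piece.

The generator of [9] is a truncated product $CRE$, with $C,E$ in echelon form and $R$ a permutation. Each column of $C$, with its matching row of $E$, gives a piece. The echelon condition makes the pieces crossing a cut independent, so it forces the overlap to equal the order. We drop it so that a larger overlap can be traded for the absence of fractions.

Let $\beta(A)$ be the least overlap of a relaxed Bruhat generator over $\mathcal R$. Let $\sigma(A)$ be the least number of $1$-quasiseparable matrices over $\mathcal R$ with sum $A$. The field case of the next statement restates the construction of [7, 9].

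**Proposition 2.2.** *If $A$ has order $s\ge1$, then $s\le\sigma(A)\le\beta(A)$. Both are equalities when $\mathcal R$ is a field.*

*Proof.* The first inequality is subadditivity of rank.

For the second, color the windows of a family of overlap $t$ with $t$ colors, so that windows of one color are disjoint. A piece contributes to $H_k$ only if its window contains $k$, and then with rank at most one. Each color class therefore sums to a $1$-quasiseparable matrix. Pair the lower classes with the upper ones, and add the diagonal to one pair.

Over a field, suppose $A$ strictly lower triangular and nonzero. Let $j$ be its first nonzero column and $A_{i+1,j}$ the last nonzero entry of that column. Column $j$ times row $i+1$, divided by this pivot, defines a piece with window $[j,i]$. Subtracting it performs one elimination step on $H_k$ for $k\in[j,i]$, and leaves the other $H_k$ unchanged. By repeating this we obtain pieces such that exactly $\operatorname{rank}H_k$ windows contain $k$. ∎

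We prove our lower bounds for $\sigma$ and our upper bounds for $\beta$, so each holds for both.

## 3 Construction of SSS generators

### 3.1 Transition matrices

We apply the usual realization from Hankel blocks [2], with lattices in place of vector spaces, as is classical for time-invariant systems over a PID [12].

Let $\mathcal R$ be a PID and let $A$ be $s$-quasiseparable. Factor $H_k=E_kX_k$ as in Section 1.1, and put $r_k=\operatorname{rank}H_k$, with $r_0=r_n=0$. Deleting the first coordinate maps the column module of $E_{k-1}$ into that of $E_k$. Let $T_k\in\mathcal R^{r_k\times r_{k-1}}$ be the matrix of this map. Let $p_k$ be the first row of $E_k$ and $q_k$ the last column of $X_k$. Put
$$\Phi[a,b]=T_b\cdots T_{a+1},\qquad \Phi[a,a]=I.$$
By construction,
$$A_{b+1..n,\,1..a}=E_b\,\Phi[a,b]\,X_a\quad(a\le b),\qquad A_{i+1,j}=p_i\,\Phi[j,i]\,q_j\quad(j\le i).\tag{1}$$
In particular $T_k$ has the rank of $A_{k+1..n,\,1..k-1}$. This block is $H_{k-1}$ minus a row, and also $H_k$ minus a column, so
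$$\operatorname{rank}T_k\ge\max(r_{k-1},r_k)-1.\tag{2}$$

Now let $\mathcal R=\mathsf K[x]$ and $\deg A\le d$. The column degrees $w_k(\alpha)$ of $E_k$ lie in $[0,d]$. Call an $r_i\times r_j$ polynomial matrix $M$, viewed as a map from cut $j$ to cut $i$, *graded* if
$$\deg M_{\alpha\gamma}\le w_j(\gamma)-w_i(\alpha)\quad\text{for all }\alpha,\gamma .$$
A negative bound means that the entry is zero, and $i<j$ is allowed. Graded matrices have degree at most $d$. They are closed under sums and composition. By (F1) each $T_k$ is graded, and hence so is each $\Phi[a,b]$.

### 3.2 Size of the generator

**Proposition 3.1.** *An $s$-quasiseparable matrix $A$ over a PID has an $s$-SSS generator over that ring. Moreover:*

1. *Over $\mathsf K[x]$, if $\deg A\le d$, the generator can be chosen of degree at most $d$. If $s$ divides $n$, it has at most $(4d+7)ns$ coefficients in $\mathsf K$.*
2. *Over $\mathbb Z$, if the entries of $A$ are at most $2^d$ in absolute value, its entries can be chosen with $d+O(\log^2 2s)$ bits.*

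*Proof.* Let $P_I$ consist of the first $s$ rows of $E_{(I-1)s}$, or of all its rows if there are fewer. Let $R_I=\Phi[(I-1)s,Is]$, and let $Q_J$ consist of the last $s$ columns of $X_{Js}$. By (1) these form a generator.

For (1), put $w=w_{Js}$. Column $\alpha$ of $P_{J+1}$ has degree at most $w(\alpha)$, and row $\alpha$ of $Q_J$ has degree at most $d-w(\alpha)$. Together these two matrices have at most $s^2(d+2)$ coefficients.

Let $f_I(\tau)$ count the $\alpha$ with $w_{Is}(\alpha)\ge\tau$. Since $R_I$ is graded, its number of coefficients is at most
$$s^2+\sum_{\tau=1}^d f_{I-1}(\tau)\,(s-f_I(\tau))\le s^2+\frac s2\sum_{\tau=1}^d\big(s+f_{I-1}(\tau)-f_I(\tau)\big).$$
The sum of these bounds over $I=1,\dots,n/s$ telescopes to $ns(1+d/2)$. Each triangle thus needs at most $ns(3+3d/2)$ coefficients, and the diagonal blocks need $ns(d+1)$.

For (2), Seysen [11] proved that a Euclidean lattice of rank at most $s$ has a basis $(b_\alpha)$ whose dual basis satisfies $\|b_\alpha\|\,\|b_\alpha^*\|\le\eta$, with $\log\eta=O(\log^2 2s)$. By John's ellipsoid theorem this holds for any norm and its dual, after multiplying $\eta$ by $\sqrt s$. Choose each $E_k$ in this way for the maximum norm.

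As $\|b_\alpha\|\ge1$, we have $\|b_\alpha^*\|\le\eta$. As $b_\alpha^*$ takes a nonzero integer value on some column of $H_k$, we have $\|b_\alpha^*\|\ge2^{-d}$, and hence $\|b_\alpha\|\le\eta2^d$. Deleting coordinates does not increase the norm. All entries of $P_I,Q_I,R_I$ are therefore at most $\eta^22^d$ in absolute value. ∎

## 4 Sums of matrices of order one

In this section $\mathcal R$ is any integral domain containing a nonzero non-unit $\varpi$. For $N\ge3$, let $A^{(N,m)}$ be the $N\times N$ array of $m\times m$ blocks
$$A_{IJ}=\begin{cases}\varpi^{\,I-J-2}\,I_m&\text{if }I\ge J+2,\\ 0&\text{otherwise.}\end{cases}$$
If $j\le k-2m$, column $j$ of $H_k$ is $\varpi$ times column $j+m$. The matrix is therefore $2m$-quasiseparable.

Far below the diagonal, $A^{(N,m)}$ agrees with a matrix of rank $m$ whose first block subdiagonal is $\varpi^{-1}I_m$. Over $F$, short pieces can cancel that subdiagonal. Over $\mathcal R$ we show that pieces are needed at every length scale. Summing over scales to obtain a harmonic series is a familiar device, used for instance for superconcentrators of depth two [10].

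**Proposition 4.1.** $\sigma(A^{(N,m)})\ge m(\ln N-2)$.

*Proof.* Write $A=A^{(N,m)}$ as a sum of $t$ matrices over $\mathcal R$ that are $1$-quasiseparable. By Proposition 2.2 applied over $F$, the strictly lower part of each summand is a sum of pieces with disjoint windows. These pieces occupy different columns. Their entries are thus entries of the summand and lie in $\mathcal R$, although their vectors $y,z$ need not. The total length of all the windows is at most $tmN$.

Fix $\ell\ge1$. Call a piece *long* if its window has length greater than $\ell m$, and let $\nu_\ell$ be the number of long pieces. Each piece is the strictly lower part of a matrix of rank at most one. Let $M$ be the sum of these untruncated matrices over the long pieces. Then $\operatorname{rank}M\le\nu_\ell$, and the entries of $M$ below the diagonal lie in $\mathcal R$.

The other pieces vanish on the blocks with $I-J>\ell$, since the row index there exceeds the column index by more than $\ell m$. So $M_{IJ}=A_{IJ}$ on these blocks.

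Let $B$ have blocks $\varpi^{\,I-J-2}I_m$ for all $I,J$. It has rank $m$. The difference $D=M-B$ satisfies
$$D_{IJ}=0\quad(I-J>\ell),\qquad D_{J+1,J}=-\varpi^{-1}\,(I_m-\varpi M_{J+1,J}).$$
The determinant of $I_m-\varpi M_{J+1,J}$ lies in $1+\varpi\mathcal R$. It is nonzero because $\varpi$ is not a unit.

Keep the block columns $J=1,\,1+\ell,\,1+2\ell,\dots$ up to $N-1$, and the corresponding block rows $J+1$. The resulting submatrix of $D$ is block triangular with nonsingular diagonal blocks. Hence
$$\nu_\ell+m\ge\operatorname{rank}D\ge m\Big(1+\Big\lfloor\frac{N-2}{\ell}\Big\rfloor\Big)\ge m\,\frac{N-1}{\ell}.$$

A window of length $h$ is long for at most $h/m$ values of $\ell$. The total length of the windows is therefore at least
$$m\sum_{\ell=1}^{N-1}\nu_\ell\ge m^2(N-1)(\ln N-1).$$
It follows that $t\ge m(1-1/N)(\ln N-1)\ge m(\ln N-2)$. ∎

Taking $m=1$ and using Proposition 2.2 gives the following.

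**Corollary 4.2.** *Over an integral domain $\mathcal R$, the function $\sigma$ is bounded on the $2$-quasiseparable matrices of all dimensions if and only if $\mathcal R$ is a field.*

*Proof of Theorems 1.2(2) and 1.3(2).* Take $\varpi=x$ or $\varpi=2$, $m=\lfloor s/2\rfloor$ and $N=\min(d+3,\lfloor n/m\rfloor)$. Then $N\ge3$ and $N\ge1+\min(d,n/s)$, and the largest exponent in $A^{(N,m)}$ is $N-3\le d$. Pad this matrix with zeros to dimension $n$. Every decomposition of the padded matrix restricts to one of $A^{(N,m)}$.

Proposition 4.1 now gives the result when $\lambda$ exceeds an absolute constant. For smaller $\lambda$, use the matrix with ones on its $s$-th subdiagonal and zeros elsewhere. It has order $s$, so it needs $s$ summands. ∎

## 5 Construction of relaxed Bruhat generators

### 5.1 A bound in terms of the dimension

The recursive format of [7, 9] only needs rank factorizations, so it exists over a PID.

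**Proposition 5.1.** *An $s$-quasiseparable matrix over a PID, with $1\le s\le n$, satisfies $\beta(A)\le s(\lceil\log(n/s)\rceil+1)$. Over $\mathsf K[x]$ the generator can be chosen of degree at most $\deg A$.*

*Proof.* Halve the index set. Factor the lower left block into at most $s$ rank-one terms, each of which is a piece, and recurse on the two diagonal blocks. Every level adds at most $s$ to the overlap. After $\lceil\log(n/s)\rceil$ levels the diagonal blocks have size at most $s$. Take each column of their strictly lower parts as a piece. ∎

The rest of the section gives a bound independent of $n$. We treat two cases together:

- $\mathcal R=\mathsf K[x]$ and $\deg A\le d$, with $d\ge1$. We put $\Delta=d$.
- $\mathcal R=\mathbb Z$ and the entries are at most $2^d$ in absolute value, with $d\ge1$. We put $\Delta=s(d+\log s)$.

We again subdivide windows recursively, but we no longer pay $s$ pieces at each level. Directions in which the transition across a window is invertible over $\mathcal R$ are removed once and for all, as over a field. Only the other directions are paid for again. A suitable choice of subdivision points limits the total cost along each branch to $O(s\log 2\Delta)$.

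Start from the matrices $T_k,p_k,q_k$ of Section 3.1. After every cut insert a copy of it, with $T=I$, $p=0$, $q=0$ and the same degrees $w$. Number the resulting *positions* $0,\dots,n'$, with $r_0=0$. Each position $k\ge1$ is then adjacent to an identity transition, and (2) still holds.

It suffices to decompose the triangular array $L_{ij}=p_i\Phi[j,i]q_j$, $j\le i$, into pieces $(y_iz_j)_{j\le i}$. Deleting the extra positions then gives pieces for $A$, with no larger overlap. Windows are now intervals of positions. For $W=[a,b]$ we write $\Phi_W=\Phi[a,b]$ and $\rho(W)=\operatorname{rank}\Phi_W$.

### 5.2 Defects and splittings

For $1\le\ell\le\rho(W)$ define the *defect* $\delta_\ell(W)$ as follows, and put $\delta_0(W)=0$.

- Over $\mathbb Z$, it is the number of prime factors, with multiplicity, of the gcd of the $\ell\times\ell$ minors of $\Phi_W$.
- Over $\mathsf K[x]$, it is the minimum of $\sum_{\gamma\in J}w_a(\gamma)-\sum_{\alpha\in I}w_b(\alpha)$ over the nonzero $\ell\times\ell$ minors of $\Phi_W$, with row set $I$ and column set $J$.

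The second quantity bounds the degree of a nonzero minor, so defects are nonnegative in both cases.

**Lemma 5.2.** *Let $W=[a,b]$, $c\in W$ and $0\le\ell\le\rho=\rho(W)$. Then*
$$\delta_\ell[a,c]+\delta_\ell[c,b]\le\delta_\ell(W),\tag{3}$$
$$\delta_\rho(W)\le\delta_\ell(W)+\Delta\,(\rho-\ell).\tag{4}$$

*Proof.* Apply the Cauchy–Binet formula to $\Phi_W=\Phi[c,b]\,\Phi[a,c]$. Over $\mathbb Z$, the product of the two gcds divides every $\ell\times\ell$ minor of $\Phi_W$. Over $\mathsf K[x]$, a nonzero minor on $(I,J)$ yields a set $C$ such that the minors of the two factors on $(I,C)$ and $(C,J)$ are nonzero. The degrees $w_c$ on $C$ cancel in the sum. This proves (3).

Over $\mathsf K[x]$, a nonsingular $\ell\times\ell$ submatrix extends to a nonsingular $\rho\times\rho$ one. Each added pair of a row and a column contributes at most $d$, which proves (4).

Over $\mathbb Z$, equation (1) gives a submatrix $E_b\Phi_WX_a$ of $A$ of rank $\rho$. Its $\rho\times\rho$ minors are multiples of the gcd of those of $\Phi_W$. One of them is nonzero, and it is at most $(s2^d)^s$ in absolute value. So $\delta_\rho(W)\le\Delta$, which implies (4). ∎

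For $h\ge1$ put
$$\mu_h(W)=\max_{0\le\ell\le\rho(W)}\big(\ell-\delta_\ell(W)/h\big)\in[0,\rho(W)].$$

A *splitting* of $W=[a,b]$ is a matrix $S\in\mathcal R^{r_a\times r_b}$ with $S\Phi_WS=S$. Over $\mathsf K[x]$ we also require it to be graded. It defines projectors
$$\pi_k=\Phi[a,k]\,S\,\Phi[k,b]\qquad(k\in W),$$
which have the rank of $S$ and satisfy $T_{k+1}\pi_k=\pi_{k+1}T_{k+1}$. Its *restriction* to $[a',b']\subseteq W$ is the splitting $\Phi[a,a']\,S\,\Phi[b',b]$. The restriction has the same rank and defines the same projectors.

**Lemma 5.3.** *Every splitting $S^\circ$ of $W$, of rank $u^\circ$, extends to a splitting $S$ of rank $u\ge\mu_1(W)$. More precisely, $S-S^\circ$ is a sum of $u-u^\circ$ products $fg$ of a column and a row over $\mathcal R$. Over $\mathsf K[x]$ these vectors have degree at most $d$.*

*Proof.* We use Wedderburn rank reduction with unit pivots. Let $S$ be the current splitting, $u$ its rank, $\Phi=\Phi_W$ and $\Theta=\Phi-\Phi S\Phi$. Suppose that $g_0\Theta f_0=1$ for vectors $f_0,g_0$ over $\mathcal R$. Put $f=(I-S\Phi)f_0$ and $g=g_0(I-\Phi S)$. Then
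$$g\Phi f=1,\qquad S\Phi f=0,\qquad g\Phi S=0 .$$
So $S+fg$ satisfies the splitting identity and has rank $u+1$.

Over $\mathbb Z$, take this step as long as the entries of $\Theta$ have gcd $1$. The Smith form provides $f_0$ and $g_0$. When the process stops, some prime $p$ divides $\Theta$, so $\Phi$ has rank at most $u$ modulo $p$. For $\ell>u$, every $\ell\times\ell$ minor is then divisible by $p^{\ell-u}$. Thus $\delta_\ell\ge\ell-u$.

Over $\mathsf K[x]$, take the step as long as some $\Theta_{\alpha\gamma}\ne0$ has $w_a(\gamma)=w_b(\alpha)$. This entry is a constant because $\Theta$ is graded. Take $f_0=e_\gamma$ and $g_0=e_\alpha^T/\Theta_{\alpha\gamma}$. Then $f_0g_0$ is graded, hence so is $fg$, and $f,g$ have degree at most $d$.

When the process stops, multiply the entry $(\alpha,\gamma)$ of $\Phi$, $\Theta$ and $\Phi S\Phi$ by $\varepsilon^{\,w_a(\gamma)-w_b(\alpha)}$, where $\varepsilon$ is a new indeterminate. This is a scaling of rows and columns, and it yields matrices over $F[\varepsilon]$. The scaled $\Theta$ is divisible by $\varepsilon$, so the scaled $\Phi$ has rank at most $u$ modulo $\varepsilon$. For $\ell>u$ its $\ell\times\ell$ minors are divisible by $\varepsilon^{\ell-u}$. The least $\varepsilon$-adic valuation of these minors is $\delta_\ell$, so again $\delta_\ell\ge\ell-u$.

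In both cases $u\ge\ell-\delta_\ell$ for every $\ell$, that is, $u\ge\mu_1(W)$. ∎

The next lemma provides a matrix which, inserted at the entrance of a window, lets nothing cross that window. To keep its degree low we discard the few kernel vectors of large degree, an idea used in the nullspace algorithm of Storjohann and Villard [13].

**Lemma 5.4.** *Let $W=[a,b]$ have a splitting $S$ of rank $u$. There is a matrix $G\in\mathcal R^{r_a\times r_a}$, called a gate, such that*
$$\Phi_WG=0,\qquad\operatorname{rank}(I-\pi_a-G)\le2(\rho(W)-u).$$
*Over $\mathsf K[x]$ one can take $\deg G\le3d$.*

*Proof.* The matrix $\Theta=\Phi_W(I-\pi_a)=(I-\Phi_WS)\Phi_W$ has rank $\theta=\rho(W)-u$, because $\Phi_WS$ projects onto a $u$-dimensional subspace of the image of $\Phi_W$. It suffices to find $Q$ with
$$\Theta Q=0,\qquad\operatorname{rank}(I-Q)\le2\theta,$$
and with $\deg Q\le2d$ over $\mathsf K[x]$. Indeed $G=(I-\pi_a)Q$ then has the required properties. Over $\mathbb Z$, take for $Q$ a projector onto the direct summand $\ker\Theta$.

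Over $\mathsf K[x]$, let the columns of $U$ be a minimal basis of $\ker\Theta$, and let the rows of $Y$ be a minimal basis of the row space of $\Theta$. Since $\Theta$ is graded, $\deg Y\le d$. By (F2) the column degrees of $U$ sum to at most $\theta d$. So at most $\theta$ columns of $U$ have degree greater than $d$.

The matrix $U$ has a polynomial left inverse $Z$, and we claim that one can take $\deg Z\le d$. Let $\bar U$ and $\bar Y$ be the matrices of leading coefficient vectors. They have complementary ranks by (F1), and $\bar Y\bar U=0$. Hence the rows of $\bar Y$ span the left kernel of $\bar U$. Suppose that a row $z$ of $Z$ has degree greater than $d$. Since $zU$ is constant, the leading coefficient vector of $z$ lies in that left kernel. Subtracting monomial multiples of rows of $Y$ then lowers $\deg z$ without changing $zU$. Repeating this proves the claim.

Let $U_0$ consist of the columns of $U$ of degree at most $d$, and $Z_0$ of the matching rows of $Z$. Then $Q=U_0Z_0$ is a projector of rank at least $r_a-2\theta$ and degree at most $2d$, and $\Theta Q=0$. ∎

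### 5.3 Subdividing a window

Let $e=\lceil\log\Delta\rceil$, and define the potential
$$\Psi(W)=\rho(W)+\sum_{j=0}^{e}\mu_{2^j}(W)\in[0,\,s(e+2)].$$
By (3), shrinking a window does not decrease $\Psi$. The quantity $\kappa$ below will bound the cost of a subdivision up to a constant factor. The point of the lemma is that *each* of the two parts gains enough potential to pay for it.

**Lemma 5.5.** *Let $W=[a,b]$ with $a<b$, and let $u$ be an integer with $\mu_1(W)\le u\le\rho(W)$. There is a partition of $W$ into $W'=[a,c]$ and $W''=[c+1,b]$ such that*
$$\kappa:=\rho(W')+\rho(W'')-\rho(W)-u\;\le\;4\big(\Psi(V)-\Psi(W)\big)$$
*for both $V=W'$ and $V=W''$, except that $1$ is added on the right when $V$ is a single position.*

*Proof.* Write $\rho$ and $\mu_h$ for the values on $W$. For $c\in W$ put
$$g_L(c)=\Psi[a,c]-\Psi(W),\qquad g_R(c)=\Psi[c,b]-\Psi(W),$$
$$\chi(c)=\rho[a,c]+\rho[c,b]-\rho-u .$$
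All three are nonnegative, and $\chi(c)$ is an integer. We first show that
$$g_L(c)+g_R(c)\ge\chi(c).\tag{5}$$

Applying (3) to an index $\ell$ that attains $\mu_{2h}$ gives $\mu_h[a,c]+\mu_h[c,b]\ge2\mu_{2h}$. Summing over $h=1,2,4,\dots,2^e$ yields
$$g_L(c)+g_R(c)\ge\rho[a,c]+\rho[c,b]-2\rho+2(\mu_{2^{e+1}}-\mu_1).$$
Now let $\ell$ attain $\mu_1$, so that $\delta_\ell=\ell-\mu_1$. Since $\Delta\ge1$, inequality (4) gives $\delta_\rho\le\Delta(\rho-\mu_1)$. Therefore $\mu_{2^{e+1}}\ge\rho-(\rho-\mu_1)/2$, and so
$$2(\mu_{2^{e+1}}-\mu_1)\ge\rho-\mu_1\ge\rho-u.$$
This proves (5).

If $\chi(c)=0$ for some $a<c<b$, subdivide at an identity transition adjacent to $c$. Then $\kappa=0$ and we are done.

Otherwise let $c$ be the largest index in $[a,b-1]$ with $g_L(c)\ge g_R(c)$. It exists because $g_R(a)=0$. We also have $g_R(c+1)\ge g_L(c+1)$, by maximality or because $g_L(b)=0$. By (5),
$$\chi(c)\le2\big(\Psi(W')-\Psi(W)\big),\qquad\chi(c+1)\le2\big(\Psi(W'')-\Psi(W)\big).$$
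By (2), multiplication by $T_{c+1}$ on either side lowers a rank by at most one. Thus $\kappa\le\chi(c)+1$ and $\kappa\le\chi(c+1)+1$. Finally $\chi(c)\ge1$ unless $c=a$, and $\chi(c+1)\ge1$ unless $c+1=b$. The stated bounds follow. ∎

### 5.4 Generation algorithm

We build a binary tree of windows. The root $[0,n']$ has $\rho=0$ and the zero splitting. A node $W$ with more than one position is subdivided by Lemma 5.5, with $u$ the rank of its splitting. This defines $\kappa(W)$. Each child receives the restriction of that splitting, extended by Lemma 5.3. Each node $W$ thus has projectors $\pi_k^W$ and, by Lemma 5.4, a gate $G_W$.

At a leaf $W=\{k\}$ we have $\Phi_W=I$ and $\mu_1(W)=r_k$. Hence $\pi_k^W=I$.

The algorithm maintains square matrices $G_k$ and vectors $\tilde q_k$. They represent the remainder still to be decomposed:
$$\tilde L_{ij}=p_i\,(G_iT_i)\cdots(G_{j+1}T_{j+1})\,\tilde q_j\qquad(j\le i).\tag{6}$$
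We say that these data are *standard* on a node $W=[a,b]$ if
$$G_a=G_W,\qquad G_k=I\ \ (a<k\le b),\qquad\tilde q_k=(I-\pi_k^W)\,q_k\ \ (k\in W).$$
Data that are standard on the root give $\tilde L=L$. Data that are standard on all leaves give $\tilde L=0$.

We call $W$ *blocked* if $(G_bT_b)\cdots(G_{a+1}T_{a+1})\,G_a=0$. A node on which the data are standard is blocked. A *move in $W$* is a change of the data at positions of $W$ that changes $\tilde L$ by one piece over $\mathcal R$.

**Lemma 5.6.** *Data that are standard on an internal node $W$ can be made standard on both its children by at most $8\kappa(W)$ moves in $W$ and one change that leaves $\tilde L$ unaltered. This holds whatever the data outside $W$ are at each step, and $W$ stays blocked throughout.*

*If $W$ belongs to a partition of the positions into blocked windows, each piece is supported on $W$ and its neighbors in the partition.*

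*Proof.* Let the children be $W'=[a,c]$ and $W''=[c+1,b]$. Write $\rho,\rho',\rho''$ and $u,u',u''$ for the ranks of the transitions and splittings of $W,W',W''$. Since $\rho',\rho''\ge\rho$, each of $\rho-u$, $\rho'-u$ and $\rho''-u$ is at most $\kappa=\kappa(W)$.

Subtracting a product $fg$ from one matrix $G_k$ is a move. Indeed it only affects the entries of (6) with $j<k\le i$, from which it subtracts $y_iz_j$, where
$$y_i=p_i(G_iT_i)\cdots(G_{k+1}T_{k+1})f,\qquad z_j=g\,T_k(G_{k-1}T_{k-1})\cdots(G_{j+1}T_{j+1})\,\tilde q_j.\tag{7}$$
We set $y_i=0$ for $i<k$ and $z_j=0$ for $j\ge k$.

*Step 1: the gate of $W'$.* By Lemmas 5.3 and 5.4,
$$\operatorname{rank}(G_W-G_{W'})\le2(\rho-u)+(u'-u)+2(\rho'-u')\le4\kappa .$$
Factor this difference as in Section 1.1, and subtract its rank-one terms $fg$ from $G_a$ one at a time. The matrix $\Phi_W$ annihilates both gates, hence also each $f$. So $W$ stays blocked. After this step $W'$ is blocked, which keeps $W$ blocked in the remaining steps.

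*Step 2: the gate of $W''$.* First replace $G_{c+1}=I$ by $I-\pi_{c+1}^W$. In (6), this matrix is only applied to vectors of the forms
$$\Phi[j,c+1]\,(I-\pi_j^W)\,q_j\quad(j\in W')\qquad\text{and}\qquad\Phi[a,c+1]\,G_{W'}\,v .$$
The projector $\pi_{c+1}^W$ annihilates the first because the projectors commute with the transitions. It annihilates the second because $\Phi_WG_{W'}=0$. So $\tilde L$ is unaltered.

Next pass from $I-\pi_{c+1}^W$ to $G_{W''}$ by rank-one moves, as in Step 1. Their number is at most $(u''-u)+2(\rho''-u'')\le2\kappa$.

*Step 3: the vectors $\tilde q_k$.* Let $V=[a',b']$ be either child. By Lemma 5.3, $\pi_k^V-\pi_k^W$ is a sum of terms $\Phi[a',k]\,fg\,\Phi[k,b']$, with $f$ and $g$ independent of $k\in V$. For one such term, subtract $\Phi[a',k]\,fg\,\Phi[k,b']\,q_k$ from $\tilde q_k$ for all $k\in V$ at once. Since $G_k=I$ for $a'<k\le b'$, this subtracts from $\tilde L$ the piece given by
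$$y_i=p_i(G_iT_i)\cdots(G_{a'+1}T_{a'+1})f\ \ (i\ge a'),\qquad z_j=g\,\Phi[j,b']\,q_j\ \ (j\in V),\tag{8}$$
all other coordinates being zero. There are $(u'-u)+(u''-u)\le2\kappa$ such moves.

The data are now standard on both children. For the last assertion, consider a coordinate in (7) or (8) that lies beyond a neighbor of $W$. Either it is zero by definition, or its product runs through the whole of that blocked neighbor and vanishes. ∎

The order of the moves matters, because a piece may extend into neighboring windows. Algorithm 1 lets all current windows advance at the same rate.

> **Algorithm 1** RingBruhatGen
>
> **Input:** the matrices $T_k,p_k,q_k$ and the tree above
> **Output:** pieces over $\mathcal R$ with sum $L$
>
> 1. Set $\mathcal P\leftarrow\{[0,n']\}$, and $G_k\leftarrow I$, $\tilde q_k\leftarrow q_k$ for all $k$.
> 2. While some internal node in $\mathcal P$ has no move of Lemma 5.6 left, replace it in $\mathcal P$ by its children.
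> 3. If $\mathcal P$ contains only leaves, stop.
> 4. (*One round.*) For each internal node of $\mathcal P$ in turn, perform its next move and output the piece subtracted from $\tilde L$.
> 5. Go to line 2.
>
> The change that leaves $\tilde L$ unaltered is made as soon as Step 1 of Lemma 5.6 is complete, and takes no round.

**Theorem 5.7.** *In both cases of Section 5.1, Algorithm 1 decomposes $L$ into pieces over $\mathcal R$ with overlap at most*
$$96\,s\,(\lceil\log\Delta\rceil+3).$$
*Over $\mathsf K[x]$, the vectors defining these pieces have degree $O(d)$.*

*Proof.* At all times $\mathcal P$ is a partition of the positions into blocked windows. A node enters $\mathcal P$ with standard data, so Lemma 5.6 applies to it. At the end $\tilde L=0$, and the output pieces therefore sum to $L$.

During a round, $\mathcal P$ is fixed. Each of its windows produces at most one piece, supported on that window and its two neighbors. A round thus adds at most $3$ to the overlap.

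An internal node $W$ stays in $\mathcal P$ for at most $8\kappa(W)$ rounds. Along any branch of the tree the bounds of Lemma 5.5 telescope, and the additional $1$ occurs only at the leaf. Hence
$$\sum_{W\text{ on the branch}}\kappa(W)\le4s(e+2)+1 .$$
The overlap is therefore at most $24\,(4s(e+2)+1)\le96\,s(e+3)$.

It remains to bound the degrees over $\mathsf K[x]$. By Lemma 5.4 and Section 1.1, all intermediate matrices $G_k$ and all vectors $f,g$ have degree at most $3d$. The vectors $p_k,q_k,\tilde q_k$ have degree $O(d)$. Each window of $\mathcal P$ contains at most two matrices $G_k$ different from the identity, and a nonzero product in (7) or (8) meets at most two windows. Such a product therefore involves at most four of these matrices. They are separated by at most five runs of transitions, each of which is graded and so has degree at most $d$. The product has degree $O(d)$. ∎

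*Proof of Theorems 1.2(1) and 1.3(1).* For polynomial matrices with $d=0$, apply Proposition 2.2 over $\mathsf K$. Otherwise apply to $A$ and $A^T$ whichever of Proposition 5.1 and Theorem 5.7 gives the smaller bound. Over $\mathbb Z$, use $\log\Delta=O(\log(2+sd))$. ∎

We have not optimized the constant of Theorem 5.7 or analyzed the running time of the construction. The gap in Theorem 1.3 comes from inequality (4): over $\mathbb Z$ we only prove it with a bound on a whole minor, whereas minimal bases give a bound per row and column. In particular, for integer matrices with entries in $\{0,\pm1\}$ and $2\le s\le n/2$, the worst-case number of summands lies between $s$ and $O(s\log s)$. Its exact order remains open.

## References

[1] S. Chandrasekaran, P. Dewilde, M. Gu, T. Pals, X. Sun, A.-J. van der Veen and D. White. Some fast algorithms for sequentially semiseparable representations. *SIAM J. Matrix Anal. Appl.* 27, 2005.

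[2] P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations.* Kluwer, 1998.

[3] Y. Eidelman and I. Gohberg. On a new class of structured matrices. *Integral Equations Operator Theory* 34, 1999.

[4] G. D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13, 1975.

[5] J. Luo and G. Henselman-Petrusek. Interval decomposition of persistence modules over a principal ideal domain. arXiv:2310.07971.

[6] I. Obayashi and M. Yoshiwaki. Field choice problem in persistent homology. *Discrete Comput. Geom.* 70, 2023.

[7] C. Pernet. Computing with quasiseparable matrices. *Proc. ISSAC*, 2016. arXiv:1602.01246.

[8] C. Pernet, H. Signargout and G. Villard. Exact computations with quasiseparable matrices. arXiv:2302.04515, 2023.

[9] C. Pernet and A. Storjohann. Time and space efficient generators for quasiseparable matrices. *J. Symbolic Comput.* 85, 2018. arXiv:1701.00396.

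[10] N. Pippenger. Superconcentrators of depth 2. *J. Comput. System Sci.* 24, 1982.

[11] M. Seysen. Simultaneous reduction of a lattice basis and its reciprocal basis. *Combinatorica* 13, 1993.

[12] E. D. Sontag. Linear systems over commutative rings: a survey. *Ricerche di Automatica* 7, 1976.

[13] A. Storjohann and G. Villard. Computing the rank and a small nullspace basis of a polynomial matrix. *Proc. ISSAC*, 2005.
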